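\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[small,bf]{caption}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\LG}{\overline{\log}(K)}
\newcommand{\LGG}{\overline{\log}(MK)}
\newcommand{\mm}{^{\langle m\rangle}}
\newcommand{\algobox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof for Successive Accepts and Rejects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Bubeck, Wang and Viswanathan for SAR, their algorithm for finding the $m$ best arms of a bandit with a fixed budget. We attach a signed margin to each arm, in such a way that SAR selects the empirical margin of largest absolute value and decides according to its sign. One chain of inequalities then excludes wrong acceptances and wrong rejections together. The proof recovers the original bound with its constants, and it also gives a bound with twice the exponent. The same argument covers the multi-bandit version of SAR.
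\end{abstract}

\section{Introduction}\label{sec:intro}

An agent may draw a total of $n$ samples, one at a time, from $K$ unknown distributions called arms, and must then name the $m$ arms with the largest means. For $m=1$, \citet{ABM10} proposed the Successive Rejects algorithm, which discards the arms one by one. \citet{BWV13} treated general $m$ with SAR (Successive Accepts and Rejects), which may also remove an arm by accepting it. Their main theorem says that SAR returns a wrong set with probability at most
\begin{equation}\label{eq:bwv}
2K^2\exp\left(-\frac{n-K}{8\,\LG\,H_2\mm}\right),
\end{equation}
in notation recalled in Section~\ref{sec:setup}. Their proof is an induction on the phases of the algorithm, on an event where all the empirical means are accurate. The induction step separates wrong acceptances from wrong rejections, and reduces the second case to the first by symmetry. A wrong acceptance is then excluded by two different estimates. One compares the accepted arm with the best active arm. The other reaches the worst active arm through bounds on three empirical order statistics.

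This induction is the simplest earlier proof of \eqref{eq:bwv} that we know. \citet{ST17} invoke it for other phase lengths, and \citet{ZO21} adapt it to quantiles. Related algorithms have been analyzed, with other constants or other complexity measures, for combinatorial classes \citep{CLKLC14,CK19}, for collaborating agents \citep{KZ23} and for Pareto sets \citep{KKR24}.

Our contribution is a simpler induction step. Define the \emph{margin} of an active arm as its mean minus the $r$-th largest mean among the \emph{other} active arms, where $r$ is the number of arms still to be accepted. In these terms SAR has a single rule: take the empirical margin farthest from zero and trust its sign. This rule is correct as soon as every margin is estimated with an error smaller than half of the largest absolute margin. There is thus no need to distinguish two types of error, to argue by symmetry, or to follow the best and the worst active arms. Moreover, margins involve only differences of means. Applying Hoeffding's inequality directly to these differences gives, in addition to \eqref{eq:bwv}, a bound with $4$ in place of $8$ and with prefactor $K^3$. The argument also applies to the second theorem of \citet{BWV13}, on the multi-bandit problem of \citet{GGLB11}. The original proof of that theorem is already short, and there the gain is in the exponent.

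Several ingredients come from earlier work. We keep the outer scheme of \citet{BWV13}, namely one good event followed by an induction. The remark that some active arm has a large gap, and the use of Hoeffding's inequality for the difference of two arms, go back to \citet{ABM10}. A good event made of pairwise differences is used by \citet{KKR24}. The comparison of an arm with the $m$-th best of the other arms underlies the gaps and the index of the UGapE algorithm of \citet{GGL12}. The stability of order statistics is standard, and is used in this context by \citet{CCZZ17}, among others. What we add is the reduction of the analysis of SAR to the sign of a single margin.

\section{Problem setup}\label{sec:setup}

Fix integers $1\le m<K<n$. (For $n\le K$ the quantity \eqref{eq:bwv} exceeds $1$.) Arm $i\in\{1,\dots,K\}$ has a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. For the analysis we label the arms so that
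\[
\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K .
\]
We call the arms $1,\dots,m$ \emph{good} and the others \emph{bad}. The agent makes at most $n$ pulls and outputs $m$ arms, and $e_n$ denotes the probability that these are not the good arms.

The gaps are $\Delta_i\mm=\mu_i-\mu_{m+1}$ for a good arm and $\Delta_i\mm=\mu_m-\mu_i$ for a bad arm. We write $\Delta_{(1)}\mm\le\dots\le\Delta_{(K)}\mm$ for the sorted gaps, and we set
\[
H_2\mm=\max_{1\le i\le K}\ i\left(\Delta_{(i)}\mm\right)^{-2},
\qquad
\LG=\frac12+\sum_{i=2}^K\frac1i .
\]

As usual the rewards are drawn in advance: the variables $X_{i,s}\sim\nu_i$ are independent, and the $s$-th pull of arm $i$ reveals $X_{i,s}$. Hence $\wh\mu_{i,s}=\frac1s\sum_{t=1}^sX_{i,t}$ is defined whether or not arm $i$ is pulled $s$ times.

The only result that we use without proof is the inequality of \citet{Hoe63}: if $S$ is a sum of $N$ independent variables, each confined to an interval of length $1$, then $\P(|S-\E S|\ge t)\le2e^{-2t^2/N}$ for all $t>0$. For $i\ne j$ and $\epsilon>0$, the choice $N=2s$, $t=s\epsilon$ gives
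\begin{equation}\label{eq:hoeffding}
\P\Big(\big|(\wh\mu_{i,s}-\wh\mu_{j,s})-(\mu_i-\mu_j)\big|\ge\epsilon\Big)\le2e^{-s\epsilon^2}.
\end{equation}

\section{$m$-best arms identification}\label{sec:mbest}

Figure~\ref{fig:SAR} recalls the algorithm of \citet{BWV13}. In phase $k$ there is a set $A_k$ of $K+1-k$ active arms, of which $m(k)$ remain to be accepted. Step (0) spells out a convention that the original leaves implicit: when $m(k)$ equals $0$ or $|A_k|$, the empirical gaps are undefined, and there is only one way to complete the output to $m$ arms. This happens at the latest for $k=K$, so the number of pulls is at most $n_1+\dots+n_{K-1}+n_{K-1}\le n$.

\begin{figure}[t]
\algobox{
Start from $A_1=\{1,\dots,K\}$ and $m(1)=m$. Put $n_0=0$ and
\[
n_k=\left\lceil\frac{n-K}{\LG\,(K+1-k)}\right\rceil,\qquad 1\le k\le K-1 .
\]
For $k=1,2,\dots$:
\begin{itemize}
\item[(0)] If $m(k)=0$, reject all of $A_k$ and stop. If $m(k)=|A_k|$, accept all of $A_k$ and stop.
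\item[(1)] Pull every arm of $A_k$ another $n_k-n_{k-1}$ times.
\item[(2)] Rank the arms of $A_k$ by decreasing $\wh\mu_{i,n_k}$. Let $u_k\ge v_k$ be the empirical means of ranks $m(k)$ and $m(k)+1$. The empirical gap of $i\in A_k$ is
\[
\wh\Delta_{i}=\begin{cases}
\wh\mu_{i,n_k}-v_k&\text{if $i$ has rank at most $m(k)$,}\\
u_k-\wh\mu_{i,n_k}&\text{otherwise.}
\end{cases}
\]
\item[(3)] Choose $i_k\in A_k$ with the largest empirical gap, and put $A_{k+1}=A_k\setminus\{i_k\}$.
\item[(4)] If $\wh\mu_{i_k,n_k}>v_k$, accept $i_k$ and put $m(k+1)=m(k)-1$. Otherwise reject $i_k$ and put $m(k+1)=m(k)$.
\end{itemize}
Return the accepted arms.
}
\caption{SAR for the $m$ best arms. Ties may be broken in any way.}\label{fig:SAR}
\end{figure}

The second bound below is \eqref{eq:bwv}, that is, Theorem 1 of \citet{BWV13}.

\begin{theorem}\label{th:SAR}
Let $x=(n-K)\big/\big(\LG\,H_2\mm\big)$. Then SAR satisfies
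\[
e_n\le K^3e^{-x/4}\qquad\text{and}\qquad e_n\le 2K^2e^{-x/8}.
\]
\end{theorem}

\begin{proof}
The first bound implies the second, since $e_n\le\sqrt{e_n}$. Put $\epsilon_k=\frac12\Delta_{(K+1-k)}\mm$, and let $\xi$ be the event that
\[
\big|(\wh\mu_{i,n_k}-\wh\mu_{j,n_k})-(\mu_i-\mu_j)\big|<\epsilon_k
\qquad\text{for all $i\ne j$ and $1\le k\le K-1$.}
\]
The definitions of $n_k$ and $H_2\mm$ give $n_k\epsilon_k^2\ge x/4$. By \eqref{eq:hoeffding}, $\xi$ fails with probability at most $(K-1)\binom K2\cdot2e^{-x/4}\le K^3e^{-x/4}$. We show that on $\xi$ every decision is correct.

Suppose that this is so before phase $k$. Then exactly $m(k)$ active arms are good, so step (0) cannot err, and we may assume that $0<m(k)<|A_k|$. Define the margin of $i\in A_k$ by
\[
d_i=\text{the $m(k)$-th smallest of the differences }\mu_i-\mu_j,\quad j\in A_k\setminus\{i\},
\]
and define $\wh d_i$ in the same way from the empirical means $\wh\mu_{\cdot,n_k}$. Thus $i$ is compared with the $m(k)$-th best of the other active arms. The margins have three properties.
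\begin{itemize}
\item[(a)] \emph{$d_i\ge\Delta_i\mm>0$ if $i$ is good, and $d_i\le-\Delta_i\mm<0$ if $i$ is bad.} Indeed, as exactly $m(k)$ active arms are good, the $m(k)$-th best of the others is bad when $i$ is good, and good when $i$ is bad.
\item[(b)] \emph{$i_k$ maximizes $|\wh d_i|$, and it is accepted if and only if $\wh d_{i_k}>0$.} Indeed, $\wh d_i=\wh\mu_{i,n_k}-v_k=\wh\Delta_i$ if $i$ has rank at most $m(k)$, and $\wh d_i=\wh\mu_{i,n_k}-u_k=-\wh\Delta_i$ otherwise.
\item[(c)] \emph{$|\wh d_i-d_i|<\epsilon_k$.} This holds on $\xi$ because moving each entry of a list by less than $\epsilon_k$ moves its $m(k)$-th smallest entry by less than $\epsilon_k$.
\end{itemize}
Among the $K+1-k$ active arms, some arm $a$ has $\Delta_a\mm\ge\Delta_{(K+1-k)}\mm=2\epsilon_k$. Using (b), (c), (a) and (c) in turn,
\begin{equation}\label{eq:sign}
|\wh d_{i_k}|\ \ge\ |\wh d_a|\ >\ |d_a|-\epsilon_k\ \ge\ \epsilon_k\ >\ |\wh d_{i_k}-d_{i_k}| .
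\end{equation}
Hence $\wh d_{i_k}$ and $d_{i_k}$ have the same sign. By (a) and (b), $i_k$ is accepted if and only if it is good.
\end{proof}

\section{Multi-bandit best arm identification}\label{sec:multi}

Now $M$ problems, each with $K\ge2$ arms, share a budget $n>MK$. Arm $i$ of problem $p$ is written $(i,p)$. Its rewards lie in $[0,1]$, its mean is $\mu_i(p)$, and its empirical means are $\wh\mu_{i,s}(p)$. We assume that $\mu_1(p)>\mu_2(p)\ge\dots\ge\mu_K(p)$. The agent outputs one arm per problem, and $e_n$ is the probability that some arm $(1,p)$ is missed. The gaps are $\Delta_i(p)=\mu_1(p)-\mu_i(p)$ for $i\ge2$, and $\Delta_1(p)=\Delta_2(p)$. Sort all of them as $\Delta_1^{[M]}\le\dots\le\Delta_{MK}^{[M]}$, and let $H_2^{[M]}=\max_k k\big(\Delta_k^{[M]}\big)^{-2}$.

Figure~\ref{fig:SAR2} recalls the version of SAR for this problem. The second bound below is Theorem 2 of \citet{BWV13}.

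\begin{figure}[t]
\algobox{
Let $A_1$ consist of all $MK$ arms. Put $n_0=0$ and
\[
n_k=\left\lceil\frac{n-MK}{\LGG\,(MK+1-k)}\right\rceil,\qquad 1\le k\le MK-1 .
\]
For $k=1,\dots,MK-1$:
\begin{itemize}
\item[(1)] Pull every arm of $A_k$ another $n_k-n_{k-1}$ times.
\item[(2)] If some problem has exactly one active arm, accept one such arm.
\item[(3)] Otherwise reject an arm $(i,p)\in A_k$ with the largest score
\[
\max_{j:\,(j,p)\in A_k}\wh\mu_{j,n_k}(p)-\wh\mu_{i,n_k}(p).
\]
\item[(4)] Remove the accepted or rejected arm from $A_k$ to obtain $A_{k+1}$.
\end{itemize}
Accept the arm left in $A_{MK}$, and return the accepted arms.
}
\caption{SAR for the multi-bandit problem. Ties may be broken in any way.}\label{fig:SAR2}
\end{figure}

\begin{theorem}\label{th:SAR2}
Let $y=(n-MK)\big/\big(\LGG\,H_2^{[M]}\big)$. Then multi-bandit SAR satisfies
\[
e_n\le M^2K^3e^{-y/4}\qquad\text{and}\qquad e_n\le2M^2K^2e^{-y/8}.
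\]
\end{theorem}

\begin{proof}
Again it is enough to prove the first bound. Put $\epsilon_k=\frac12\Delta^{[M]}_{MK+1-k}$, so that $n_k\epsilon_k^2\ge y/4$. Define $\xi$ as before, for $1\le k\le MK-1$ and for all pairs of arms in a common problem. By \eqref{eq:hoeffding}, it fails with probability at most $(MK-1)M\binom K2\cdot2e^{-y/4}\le M^2K^3e^{-y/4}$. Exactly one arm of each problem is accepted, so we only need to show that on $\xi$ no arm $(1,p)$ is rejected.

Suppose that none was rejected before phase $k$, and that step (3) is executed in this phase. Every unfinished problem then has at least two active arms, one of which is its best arm. Define the margins $d$ and $\wh d$ within each such problem, with $1$ in place of $m(k)$. Properties (a) and (c) hold as before, with the gaps $\Delta_i(p)$.

The score of an arm is $\max(0,-\wh d\,)$. An arm with $\wh d>0$ is the empirical leader of its problem, and the runner-up has the opposite margin. So the largest score equals the largest $|\wh d\,|$, and the rejected arm maximizes $|\wh d\,|$ and has $\wh d\le0$. One of the $MK+1-k$ active arms has gap at least $2\epsilon_k$, so \eqref{eq:sign} applies. The rejected arm therefore has $d<0$, and by (a) it is not the best arm of its problem.
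\end{proof}

\end{document}
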